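# The Gradient Complexity of Trans-Dimensional Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic program with stochastic branching has a posterior on a union of spaces of different dimensions. General purpose samplers such as Nonparametric Hamiltonian Monte Carlo explore this posterior by running the program and differentiating its weight. We ask how many runs are needed when every branch is log-concave. For $K$ branches of dimension $d$ with $\kappa$-Lipschitz gradients, we prove that every algorithm needs $\tilde\Omega(Kd\min\{\sqrt\kappa,d\})$ runs, even if a run returns derivatives of all orders. We also give a sampler that uses $\tilde O(Kd^2)$ runs, with polylogarithmic dependence on $\kappa$ and the accuracy. For a nested family of models of dimensions $0,\dots,d$, it uses only $\tilde O(d^2)$ runs. Both bounds are optimal up to logarithms when $\kappa\ge d^2$. In the same regime, estimating one normalising constant to relative error $\varepsilon$ takes $\tilde\Theta(d^2/\varepsilon^2)$ gradient queries. To our knowledge, no lower bound superlinear in $d$ was known for any of these problems.

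## 1 Introduction

A universal probabilistic programming language allows the number of random variables in a model to be random. Regression with an unknown number of basis functions is a standard example. An inference engine for such a language must explore the parameters of each branch of the program. It must also divide the posterior mass correctly among the branches.

Mak, Zaiser and Ong (2021) identified switching between dimensions as the main obstacle to general purpose inference. Their Nonparametric Hamiltonian Monte Carlo (NP-HMC) algorithm sees a program only through its weight function and the gradient of that function. Its aim is to carry the efficiency of HMC across dimensions. This leaves a basic question: how efficient can *any* algorithm with such access be?

In a fixed dimension $d$, gradients are very powerful. A strongly log-concave target of condition number $\kappa$ can be sampled from a warm start with $\tilde O(\sqrt\kappa\,d^{1/4})$ gradients (Chen et al., 2026). For $\kappa=2$ and constant accuracy, $d^{o(1)}$ queries suffice (OpenAI, 2026). Choosing between branches amounts to comparing normalising constants, for which the known lower bound is only linear in $d$ (Ge et al., 2020). Gaussian examples cannot improve it, because $d+1$ gradients determine a Gaussian.

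In this paper we prove superlinear lower bounds, and we match them for ill-conditioned branches. For the programs of Sec. 2 with $d^2\le\kappa\le d^{O(1)}$, the results are as follows.

| Task | Runs of the program |
|---|---|
| Sample within one branch, from a warm start | $\tilde O(d)$ |
| Sample across two branches, even from a warm start | $\tilde\Theta(d^2)$ |
| Sample across nested branches of dimensions $0,\dots,d$ | $\tilde\Theta(d^2)$ |
| Sample across $K$ unrelated branches | $\tilde\Theta(Kd^2)$ |
| Estimate one normalising constant to relative error $\varepsilon$ | $\tilde\Theta(d^2/\varepsilon^2)$ |

Thus a single stochastic branch can multiply the cost of inference by the dimension. If the branches are nested, adding all the intermediate dimensions costs only logarithmic factors more.

**Notation.** We write $\gamma_n$ for the standard normal distribution on $\mathbb R^n$, $\varphi$ for the density of $\gamma_1$, and $z_+=\max(z,0)$. The letters $c,C$ denote positive absolute constants that may change between occurrences. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log(2Kd\kappa/\varepsilon)$. A measure $\alpha$ is $M$-**warm** for $\pi$ if $\alpha\le M\pi$. Sampling error is measured in total variation (TV).

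## 2 Programs with Log-Concave Branches

We consider programs of the following form.

```
k = sample(categorical(p))
x = [sample(normal(0, 1)) for i in range(dim[k])]
score(exp(-Phi[k](x)))
```

There are $K$ branches. Their prior weights $p_k\ge0$ and dimensions $0\le d_k\le d$ are known, and their **potentials** $\Phi_k:\mathbb R^{d_k}\to\mathbb R$ are unknown. The weight function is tree representable in the sense of Mak et al. (2021). The **evidence** of a branch, its posterior, and the posterior of the program are

$$Z_k=\int e^{-\Phi_k}\,\mathrm d\gamma_{d_k},\qquad \pi_k=Z_k^{-1}e^{-\Phi_k}\gamma_{d_k},\qquad \nu(k,\mathrm dx)\propto p_kZ_k\,\pi_k(\mathrm dx).$$

**Assumption.** Fix $\kappa\ge1$. Every potential $\Phi$ is **admissible**, meaning:

1. $\Phi$ is convex and $\nabla\Phi$ is $\kappa$-Lipschitz. (So each branch posterior has condition number at most $\kappa+1$.)
2. $\Phi\ge0$ everywhere and $\Phi\le d$ on the unit ball. (So the likelihood is at most $1$, and at least $e^{-d}$ near the prior mean.)

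The program is **nested** if its branches are $k=0,\dots,d$, with $d_k=k$ and $\Phi_k(x)=\Phi_d(x,0,\dots,0)$. A series prior with a random truncation point has this form.

A **query** is a run of the program on a chosen trace $(k,x)$. It returns $\Phi_k(x)$ and $\nabla\Phi_k(x)$. Algorithms may be adaptive and randomised, and they use exact real arithmetic. The **cost** of an algorithm is its expected number of queries on the worst admissible input.

Our lower bounds allow any **local** oracle. This is an oracle that gives the same answer at $x$ for any two potentials that agree in a neighbourhood of $x$.

## 3 A Trans-Dimensional Sampler

Fix an accuracy $\varepsilon\in(0,1)$, and let $L=\lceil C_0\log(2Kd\kappa/\varepsilon)\rceil$ for a large absolute constant $C_0$.

**Idea.** NP-HMC draws each new coordinate at the full scale of the prior. We introduce new coordinates at a tiny scale and let them grow. Growing $m$ coordinates takes about $m$ samples in an amortised sense, however many coordinates are already present. It also yields the ratio of the two evidences. Each sample is produced by a particle that bounces about $d$ times.

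**Bounce.** Let $\Phi$ be admissible on $\mathbb R^n$, and put $V(x)=\Phi(x)+|x|^2/2$ and $\pi\propto e^{-V}$. We give the particle a height $h$, so that its position is $q=(x,h)$. It falls under constant gravity onto the graph of $V/d$. Define

$$z=V(x)-d\cdot h,\qquad W(q)=\frac{z_+^2}{2\tau^2},\qquad \tau=e^{-3L^2}.$$

The subroutine $\mathsf{bounce}(x)$ draws $z$ with density proportional to $\exp(z-z_+^2/2\tau^2)$, which fixes $h$, and draws a velocity $v\sim\gamma_{n+1}$. It then runs the following process for time $T=CL^3$ and returns the final $x$.

- Between events, $\dot q=v$ and $\dot v=(0,\dots,0,-d)$.
- At rate $(v\cdot\nabla W(q))_+$, the velocity is reflected in the hyperplane orthogonal to $\nabla W(q)$.
- At rate $1$, the velocity is redrawn from $\gamma_{n+1}$.

The reflection rate is monotone along each flight. The next reflection can therefore be found by binary search and thinning, with no numerical integration (App. A).

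**Grow.** Let $\Phi(x,y)$ be admissible on $\mathbb R^k\times\mathbb R^m$. For $t\in\mathbb R$, let $\pi^t$ be the posterior under the prior $x\sim\gamma_k$, $y\sim\mathcal N(0,e^{2t}I_m)$. Put $Y_t=e^{-2t}|y|^2$.

For $t\le0$ the potential $(x,y')\mapsto\Phi(x,e^ty')$ is admissible. We write $\mathsf{bounce}_t$ for $\mathsf{bounce}$ run in these rescaled coordinates. Its target is $\pi^t$.

> **Algorithm 1:** $\mathsf{grow}(x,m)$
>
> 1. Draw $y\sim\mathcal N(0,e^{-2L}I_m)$. Set $X=(x,y)$ and $S=0$.
> 2. For $j=-L,\dots,-1$:
>    - (Pilot.) Set $X=\mathsf{bounce}_j(X)$ and $n=\lceil40L^5(\min\{Y_j(X),6d\}+L)\rceil$.
>    - For $t=j,\,j+\frac1n,\dots,\,j+\frac{n-1}n$, set $X=\mathsf{bounce}_t(X)$ and add $\frac12(1-e^{-2/n})Y_t(X)$ to $S$.
> 3. Return $\mathsf{bounce}_0(X)$ and $R=e^{S-mL}$.

The sum $S$ is stored rounded to a multiple of $e^{-L}$ and truncated at $e^L$. The output $R$ estimates the evidence of $\Phi$ divided by the evidence of $\Phi(\cdot,0)$.

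**The complete sampler.**

> **Algorithm 2**
>
> 1. Compute rough evidences $\hat Z_k$.
>    - *General case.* Grow each branch independently from dimension $0$ to $d_k$, and set $\hat Z_k=e^{-\Phi_k(0)}R$.
>    - *Nested case.* For each power of two $m\le d$, make one sweep $0\to m\to2m\to\dots\to m\lfloor d/m\rfloor$, feeding each output of $\mathsf{grow}$ to the next call. Let $\hat Z_k$ be $Z_0$ times the product of the estimates $R$ along the dyadic decomposition of $[0,k]$.
> 2. Draw $k$ with probability proportional to $p_k\hat Z_k$. Grow branch $k$ afresh from dimension $0$, and accept $k$ with probability $\min\{1,e^{-\Phi_k(0)}R/(8\hat Z_k)\}$. Repeat until acceptance, at most $30L$ times.
> 3. Grow the accepted branch afresh once more, and return $k$ with the resulting sample.

The evidence of a branch of dimension $0$ is read off with one query. The algorithm returns an arbitrary trace if step 2 fails or if it reaches $e^{L/2}$ queries. The rejection step is what makes the dependence on $1/\varepsilon$ polylogarithmic.

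## 4 Correctness and Cost

**Theorem 1.** *Assume the potentials are admissible.*

1. *From a $3$-warm start, $\mathsf{bounce}$ samples a branch posterior with error at most $\varepsilon$ at cost $\tilde O(d)$.*
2. *Algorithm 2 samples $\nu$ with error at most $\varepsilon$ at cost $\tilde O(Kd^2)$.*
3. *For nested programs, it does so at cost $\tilde O(d^2)$.*
4. *The evidence of one branch can be estimated within a factor $e^{\pm\varepsilon}$, with probability at least $3/4$, at cost $\tilde O(d^2/\varepsilon^2)$.*

We outline the proof here and give it in full in App. A and B.

The particle in $\mathsf{bounce}$ mixes in polylogarithmic time. A standard hypocoercivity argument would lose a power of $d$ at the reflections. Here the reflections take place in a layer of probability $O(\tau)$, and a warm start cannot concentrate on that layer.

The number of samples used by $\mathsf{grow}$ is governed by $m$ and by the logarithm of the evidence ratio. These logarithms telescope along a sweep, so each sweep takes $\tilde O(d)$ samples.

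**Remark.** The analysis uses $\mathsf{bounce}$ only through Prop. 5. For $C^2$ potentials with $I\preceq\nabla^2V\preceq(\kappa+1)I$, Chen et al. (2026) obtain error $\delta$ from a start of bounded order-2 Rényi divergence with $\tilde O(\sqrt\kappa\,d^{1/4}\operatorname{polylog}(1/\delta))$ expected gradients. Using their sampler replaces $d^2$ by $d^{5/4}\sqrt\kappa$ in parts 2–4.

## 5 Lower Bounds

**Theorem 2.** *Let $d$ be sufficiently large, $\kappa\ge1$, $K\ge2$ and $0<\varepsilon\le1$, with $\log(dK/\varepsilon)\le d^{1/10}$. Put*

$$Q=\frac{c\,d\min\{\sqrt\kappa,d\}}{\log^{13}(dK/\varepsilon)}.$$

*The following hold for every local oracle.*

1. *Sampling $\nu$ with error at most $1/10$, for programs with $K$ equally likely branches of dimension $d$, has cost at least $KQ$.*
2. *For some prior supported on $\{0,d\}$, sampling nested programs with error at most $1/10$ has cost at least $Q$. This holds even for algorithms that need only succeed from $10$-warm starts.*
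3. *Estimating the evidence of one branch of dimension $d$ within a factor $e^{\pm\varepsilon}$, with probability at least $3/4$, has cost at least $Q/\varepsilon^2$.*

Part 2 bounds the mixing time, measured in runs of the program, of NP-HMC and of every other black-box trans-dimensional chain. Comparing the two theorems gives the table of Sec. 1.

**Corollary 3.** *For $d^2\le\kappa\le d^{O(1)}$, parts 2–4 of Thm. 1 are optimal up to logarithmic factors, in the range of parameters of Thm. 2.*

**Idea.** The hard potential penalises violations of a Poisson family of random linear constraints. We ignore logarithms in this outline.

Changing the intensity of the Poisson process by a fraction $1/d$ changes the evidence by a constant factor. At a fixed intensity, the evidence barely fluctuates. An algorithm must therefore learn the intensity to relative accuracy $1/d$, which requires seeing about $d^2$ constraints.

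The potential is built so that the most violated constraints hide all the others. A query then reveals only about $1+d/\sqrt\kappa$ new constraints, wherever it is placed. The proof is in App. C.

## 6 Related Work and Conclusion

Reversible jump MCMC (Green, 1995) is the classical trans-dimensional sampler. NP-HMC, its involutive generalisation (Mak et al., 2022) and LazyHMC (Crăciun et al., 2026) automate changes of dimension for programs. Qin (2023) gives conditions for geometric ergodicity of trans-dimensional chains. These works analyse particular algorithms. Divide, Conquer, and Combine (Zhou et al., 2020) instead estimates the evidence of each branch separately. Our results show that this strategy is optimal in the worst case for unrelated branches, and that nested branches can share almost all the work.

For normalising constants with gradient queries, Ge et al. (2020) prove a lower bound of $d^{1-o(1)}/\varepsilon^{2-o(1)}$. Chewi et al. (2023) prove $\tilde\Omega(\min\{\sqrt\kappa,d\})$ for sampling Gaussians. Part 3 of Thm. 2 shows that the two costs multiply. Rademacher and Vempala (2008) prove a nearly quadratic bound for volume with membership queries. Their parallelepipeds have only $2d$ facets, so they are easy once normal vectors are available. Random Poisson cuts were used by Eldan (2011) to hide the volume of a convex body from random samples. Our construction has to withstand adaptive queries.

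Our upper bound draws on several established ideas. The subroutine $\mathsf{grow}$ is a form of annealed importance sampling (Neal, 2001), which Karagiannis and Andrieu (2013) applied to jumps between models. Its schedule follows annealing algorithms for volume (Lovász and Vempala, 2006), in particular the Gaussian cooling of Cousins and Vempala (2018). The latter uses $\tilde O(d^3/\varepsilon^2)$ membership queries for the Gaussian measure of a convex body containing the unit ball.

The subroutine $\mathsf{bounce}$ combines three ingredients: reflective dynamics (Neal, 2003; Afshar and Domke, 2015), lifting to the epigraph (Kook and Vempala, 2025), and random reflections (Bouchard-Côté et al., 2018; Vanetti et al., 2017). Its analysis uses the method of Dolbeault et al. (2015), applied to such processes by Andrieu et al. (2021). Eberle and Lörler (2024) prove accelerated mixing for ideal billiard dynamics in convex domains.

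### Conclusion

We have determined, up to logarithms, how many runs of a program are needed to sample across ill-conditioned log-concave branches. Three limits remain. For $\kappa<d^2$, we do not close the gap of at most $d^{1/4}$ between Thm. 2 and the upper bounds of Sec. 4. The upper bounds need finitely many branches, or a known truncation. The lower bounds concern black-box access, so they do not constrain engines that analyse the program text.

## A Sampling Within a Branch

We use three published facts.

- **(F1)** A probability measure proportional to $e^{-\Phi}\gamma_n$, with $\Phi$ convex, has Poincaré constant at most $1$. Under it, $1$-Lipschitz functions satisfy $\Pr(g\le\mathbb Eg-s)\le e^{-s^2/2}$. This is the Bakry–Émery theorem.
- **(F2)** A log-concave probability measure on $\mathbb R^n$, $n\ge2$, has Poincaré constant at most $C\|\mathrm{Cov}\|_{\rm op}\log n$ (Klartag, 2023).
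- **(F3)** If $U$ is convex and $e^{-U}$ is integrable, then $\mathcal L=-\Delta+\nabla U\cdot\nabla$ is essentially self-adjoint on $C_c^\infty$ in $L^2(e^{-U})$, and $\|\nabla^2g\|\le\|\mathcal Lg\|$ (Da Prato and Lunardi, 2004). The left side is the $L^2$ norm of the Hilbert–Schmidt norm. In particular, $\mathcal LC_c^\infty$ is dense in the functions of mean zero.

**Lemma 4.** *For admissible $\Phi$ on $\mathbb R^n$ with $n\le d$, we have $\mathbb E_\pi[V+|\nabla V|]\le3d$, $\ \mathbb E_\pi|x|^2\le6d$, and $|\nabla\Phi(x)|\le d+\kappa|x|$.*

*Proof.* Let $e$ be a unit vector in the direction of $\nabla V(x)$. By convexity,

$$V(x)+|\nabla V(x)|\le V(e)+x\cdot\nabla V(x)\le d+\tfrac12+x\cdot\nabla V(x).$$

Integration by parts gives $\mathbb E_\pi[x\cdot\nabla V]=n$, which proves the first claim. The second follows from $V\ge|x|^2/2$. Convexity at $0$ gives $|\nabla\Phi(0)|\le d$, and hence the third. ∎

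**Proposition 5.** *Let $\mathsf B$ be the kernel of $\mathsf{bounce}$. Every measure $\alpha\le3\pi$ of mass $|\alpha|\le1$ satisfies $\|\alpha\mathsf B-|\alpha|\pi\|_{\rm TV}\le e^{-L^2}$. From a $3$-warm start, the expected number of queries is $O(dL^7)$.*

*Proof.* **The lifted measure.** Put $U(q)=d\cdot h+W(q)$, which is convex. Let $\hat\pi\propto e^{-U}$ and $\mu=\hat\pi\otimes\gamma_{n+1}$. Under $\hat\pi$, the variables $x$ and $z$ are independent, $x\sim\pi$, and $z$ has the law used in $\mathsf{bounce}$. Direct integration gives

$$\hat\pi(z>0)\le3\tau,\qquad \mathbb E[z_+/\tau^2]=1,\qquad \mathbb E|z|\le C.$$

By Lem. 4, $h=(V-z)/d$ satisfies $\mathbb E|h|\le C$. Its law is log-concave, so $\mathbb Eh^2\le C$. By (F1), $\mathrm{Cov}(x)\preceq I$. Hence (F2) shows that $\hat\pi$ has Poincaré constant at most $P:=CL\ge1$. In particular $\|\nabla g\|\le\sqrt P\,\|\mathcal Lg\|$ for $g\in C_c^\infty$.

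The process does not explode, since speeds grow at most linearly between redraws and the rates are continuous. It preserves $\mu$, with or without redraws. Indeed, flights and reflections preserve volume and $d\cdot h+|v|^2/2$. A path and its reversal have equal rates at their reflections. The ratio of their survival factors is $e^{W(\text{start})-W(\text{end})}$.

**Mixing.** Let $|\alpha|+f_t$ be the density with respect to $\mu$ at time $t$. Then $|f_t|\le3$. Write $f=\bar f+f^\perp$, where $\bar f=\mathbb E[f\mid q]$. Norms and inner products are those of $L^2(\mu)$.

Redrawing adds the bounded operator $f\mapsto-f^\perp$ to the generator of a contraction semigroup. Therefore

$$\|f_t\|^2-\|f_s\|^2\le-2\int_s^t\|f_r^\perp\|^2\,\mathrm dr.\tag{1}$$

Let $g\in C_c^\infty(\mathbb R^{n+1})$, and let $e$ be a unit vector along $\nabla W$. The generator maps $g$ to $v\cdot\nabla g$. It maps $v\cdot\nabla g$ to

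$$-\mathcal Lg+\big[v^\top\nabla^2g\,v-\Delta g-v\cdot\nabla g\big]+\big(1-2(v\cdot e)_+^2\big)\nabla W\cdot\nabla g.\tag{2}$$

The bracket has mean zero given $q$. By (F3), its norm is at most $(\sqrt2+\sqrt P)\|\mathcal Lg\|$.

The last term of (2) vanishes unless $z>0$. Moreover $\nabla W\cdot\nabla g=\mathcal Lg+\Delta g-d\,\partial_hg$. By $|f_t|\le3$ and Cauchy–Schwarz, the inner product of this term with $f_t$ is at most $\eta\|\mathcal Lg\|$ in absolute value, where

$$\eta=6\sqrt{3\tau}\,\big(1+\sqrt{d+1}+d\sqrt P\big).$$

By the Riesz theorem there is a mean-zero $J_t\in H^1(\hat\pi)$ with $\langle\nabla J_t,\nabla g\rangle=\langle f_t,v\cdot\nabla g\rangle$ for all $g\in H^1(\hat\pi)$. It satisfies $\|\nabla J_t\|\le\|f_t^\perp\|$ and $\|J_t\|\le\sqrt P\|f_t^\perp\|$.

We have $\langle J_t,\mathcal Lg\rangle=\langle f_t,v\cdot\nabla g\rangle$. So Dynkin's formula, (2) and the density statement in (F3) give

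$$\Big\|J_t-J_s+\int_s^t\bar f_r\,\mathrm dr\Big\|\le\int_s^t\big((\sqrt2+\sqrt P)\|f_r^\perp\|+\eta\big)\,\mathrm dr.$$

Dynkin's formula for $g$, extended to $H^1$ by density, also gives

$$\langle J_s,\bar f_t-\bar f_s\rangle=\int_s^t\langle f_r,v\cdot\nabla J_s\rangle\,\mathrm dr.$$

Hence $\Gamma_t=\langle J_t,\bar f_t\rangle$ is Lipschitz. For almost every $t$,

$$\Gamma'\le-\|\bar f\|^2+\|\bar f\|\big((\sqrt2+\sqrt P)\|f^\perp\|+\eta\big)+\|f^\perp\|^2\le-\tfrac12\|\bar f\|^2+7P\|f^\perp\|^2+\eta^2.$$

Put $\mathcal E=\|f\|^2+\Gamma/(7P)$. It differs from $\|f\|^2$ by at most $\|f\|^2/14$. Combining the last display with (1) gives, in the sense of distributions,

$$\mathcal E'\le-\frac{\mathcal E}{21P}+\frac{\eta^2}{7P}.$$

Thus $\|f_T\|^2\le Ce^{-T/(21P)}+C\eta^2$. For our choice of $T$ and $\tau$, this is at most $e^{-2L^2}/4$.

**Implementation.** We abandon the run, and return the origin, if a flight starts with $|q|+|v|>e^{2L^2}$. The speed never exceeds $dT$ plus the sum of the speeds drawn. Together with Lem. 4, this gives $\mathbb E\sup_{t\le T}(|q_t|+|v_t|)\le(dL)^C$. By Markov's inequality, abandoning adds an error of at most $e^{-L^2}/2$.

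Along a flight, $x$ is linear in time and $h$ is concave. So $z$ and $W$ are convex in time. The rate $b(s)=(\frac{\mathrm d}{\mathrm ds}W(q_s))_+$ is therefore nondecreasing on $[0,T]$. One query evaluates it, and $b(T)\le e^{CL^2}$.

Divide $[0,T]$ into $e^{O(L^2)}$ equal cells of length at most $1/\max\{1,b(T)\}$. On each cell, let $\bar b$ be the least number $2^i/T$, $i\ge0$, that is at least the value of $b$ at the right endpoint. This monotone envelope has $O(L^2)$ levels, so binary search finds it with $O(L^4)$ queries.

Thinning against $\bar b$ gives the exact reflection time. On a cell, $\bar b$ is at most $1/T+2b$ plus twice the increment of $b$ over that cell. So the expected number of proposals is

$$\int_0^T\bar b(s)\,e^{-\int_0^sb}\,\mathrm ds\le5.$$

Finally, the expected number of redraws is $T$. By Lem. 4, the expected number of reflections is at most

$$3T\,\mathbb E_{\hat\pi}|\nabla W|\le3T\,\mathbb E[z_+/\tau^2]\,(\mathbb E_\pi|\nabla V|+d)\le12Td.$$

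This gives $O(dL^7)$ queries. ∎

## B Proof of Theorem 1

Call a quantity **negligible** if it is at most $(Kd\kappa L/\varepsilon)^Ce^{-L}$. In this appendix, the query count of each procedure is truncated at $e^{L/2}$ before taking expectations.

**Lemma 6.** *Let $\Phi$ be admissible on $\mathbb R^k\times\mathbb R^m$, with $k+m\le d$. Let $R^*$ be the evidence of $\Phi$ divided by that of $\Phi(\cdot,0)$. Suppose the input of $\mathsf{grow}$ is negligibly close in TV to the posterior of $\Phi(\cdot,0)$. Then:*

1. *The output sample has the posterior law of $\Phi$, up to the input error plus a negligible error.*
2. *$|\log(R/R^*)|\le2/L$ except with negligible probability, and $|\mathbb E\min\{R/R^*,2\}-1|$ is negligible.*
3. *The expected number of queries is at most $CdL^{12}(mL+L^2+\log R^*)$.*

*Proof.* **The path of measures.** Let $Z(t)$ be the evidence under the prior that defines $\pi^t$, and let $M(t)=\mathbb E_{\pi^t}Y_t$. Differentiation gives

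$$(\log Z)'=M-m,\qquad M'=-2M+\mathrm{Var}_{\pi^t}Y_t.$$

By (F1) in the rescaled coordinates, $\mathrm{Var}\,Y_t\le4M$. Hence $|M'|\le2M$. By Lem. 4, $M(t)\le6d$ for $t\le0$. With $c_n=\frac12(1-e^{-2/n})\le1/n$, we have

$$\frac{Z(t+1/n)}{Z(t)}=e^{-m/n}\,\mathbb E_{\pi^t}e^{c_nY_t},\qquad \frac{\mathrm d\pi^t}{\mathrm d\pi^{t+1/n}}\le\exp\int_t^{t+1/n}M.\tag{3}$$

Consider the posterior of $\Phi(x,\sigma y')$ for $0\le\sigma\le1$. By Lem. 4, it satisfies $\mathbb E|\partial_\sigma\Phi(x,\sigma y')|\le C\kappa d^2$. So this posterior (in TV) and its log evidence are $C\kappa d^2$-Lipschitz in $\sigma$. It follows that step 1 of Algorithm 1 produces $\pi^{-L}$ up to negligible error. It also follows that $\log(Z(0)/Z(-L))$ is negligibly close to $\log R^*$.

**An ideal run.** Suppose first that the run starts from $\pi^{-L}$ and that every call of $\mathsf{bounce}_t$ returns a fresh exact sample.

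Call a pilot **good** if $n\ge L^5\max_{[j,j+1]}M$. Apply (F1) to $\sqrt{Y_j}$. With probability at least $1-e^{-L}$,

$$M(j)\le1+\big(\sqrt{Y_j}+\sqrt{2L}\big)^2\le5(Y_j+L).$$

Since $\max_{[j,j+1]}M\le e^2M(j)$, the pilot is then good. Condition on all the pilots, and assume that they are good.

Let $\Lambda(a)=\log\mathbb E_{\pi^t}e^{aY_t}$. For $|a|\le1/4$, tilting $\pi^t$ by $e^{aY_t}$ gives $\pi^{t'}$ with $e^{-2(t'-t)}=1-2a$. Therefore

$$\Lambda''(a)\le\frac{4M(t')}{(1-2a)^2}\le32M(t).$$

For $s=\pm L^2$, Taylor's theorem now gives $\Lambda(sc_n)-s\Lambda(c_n)\le32M(t)L^4/n^2$. These bounds sum to at most $32$ over the whole run.

Ignore the rounding and truncation of $S$ for the moment. By (3) and independence, $R^\circ=R\,Z(-L)/Z(0)$ satisfies

$$\mathbb ER^\circ=1,\qquad\mathbb E(R^\circ)^{\pm L^2}\le e^{32}.$$

Hence $\Pr(|\log R^\circ|>1/L)$ and $\mathbb E(R^\circ-3/2)_+$ are negligible. Rounding changes $\log R$ negligibly, and truncation has negligible probability. This proves claims 1 and 2 for the ideal run.

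The expected number of calls in the ideal run is at most

$$CL^5\sum_j(M(j)+L)\le CL^5\Big(L^2+\int_{-L}^0M\Big)\le CL^5(L^2+mL+\log R^*).\tag{4}$$

**The actual run.** Successive samples are now dependent. However, apart from $X$, the algorithm remembers only a **record** consisting of its loop counters, $n$ and $S$. There are $e^{O(L)}$ records, and there are always at most $(dL)^C$ calls.

Consider the ideal run just before its $i$-th call. Fix a record $r$ whose latest pilot, if there is one, was good. The record determines the parameter $t$ at which $X$ was drawn and the parameter $t'$ of the next call. By (3),

$$\Pr(X\in\cdot\,,\ \text{record}=r)\le\pi^t\le3\pi^{t'}.$$

Apply Prop. 5 to each of these measures. Making the $i$-th call an actual one changes the joint law of sample and record by at most $e^{O(L)-L^2}+Le^{-L}$. We replace the calls one at a time, starting from the last. The two runs then have negligibly close joint laws of sample and record at every stage. This proves claims 1 and 2.

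In the ideal run, the target of each call is determined before its starting point is drawn. So, given that history and good pilots, the start is $3$-warm. An actual call from it costs $O(dL^7)$ queries in expectation. Passing to the actual run changes the expected truncated count by at most $e^{L/2}$ times a negligible quantity, which is at most $1$. Together with (4), this proves claim 3. ∎

*Proof of Thm. 1.* Part 1 is Prop. 5.

**Rough evidences.** Each dyadic decomposition has at most $1+\log_2d\le L/2$ blocks. By Lem. 6 and a union bound, except with negligible probability all branches satisfy $|\log(\hat Z_k/Z_k)|\le1$. Assume this holds.

**Accuracy.** By claim 2 of Lem. 6, a round of step 2 accepts its proposed $k$ with probability $Z_k/(8\hat Z_k)$, up to negligible error. This probability is at least $1/23$. So the accepted branch has law proportional to $p_kZ_k$, up to negligible error. All $30L$ rounds fail with probability at most $e^{-L}$. Step 3 samples $\pi_k$ up to negligible error.

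**Cost.** Every evidence is at most $1$, and $e^{-\Phi_k(0)}\ge e^{-d}$. So growing a branch from dimension $0$ has $\log R^*\le d$ and costs $\tilde O(d^2)$. This gives $\tilde O(Kd^2)$ in the general case.

In a sweep of the nested case, the terms $\log R^*$ telescope to at most $d$. The terms $mL+L^2$ sum to at most $2dL^2$. Each of the $O(L)$ sweeps therefore costs $\tilde O(d^2)$.

By Markov's inequality, the cap of $e^{L/2}$ queries is reached with probability at most $\varepsilon/2$. This proves parts 2 and 3.

For part 4, average $e^{-\Phi(0)}R$ over $C/\varepsilon^2$ independent runs, each capped at $e^{L/2}$ queries. Then apply claim 2 of Lem. 6 and Chebyshev's inequality. ∎

## C Proof of Theorem 2

In this appendix $L=\log(dK/\varepsilon)$, so $\log d\le L\le d^{1/10}$. We take $d$ sufficiently large throughout.

### C.1 The Random Potential

Set

$$u=40\sqrt L,\qquad\beta=\frac{\sqrt d}{20},\qquad\lambda=\frac\kappa{4200u^3},\qquad N=\frac{du}{2\varphi(u)}\le e^{u^2}.$$

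Define $\rho(x)=|x|$ for $|x|\ge2\beta$, and $\rho(x)=\beta+|x|^2/(4\beta)$ otherwise. This function is convex. It satisfies

$$\max\{\beta,|x|\}\le\rho\le\beta+|x|,\qquad|\nabla\rho|\le1,\qquad\beta\nabla^2\rho\preceq\tfrac12I.$$

For a finite set $\mathcal P\subset\mathbb R^d$, define

$$\Phi_{\mathcal P}(x)=\min_{r\ge\rho(x)}\Big\{\beta r+\frac\lambda{2d}\sum_{a\in\mathcal P}\big(|a\cdot x|-ur\big)_+^2\Big\}.\tag{5}$$

The objective and the feasible set are jointly convex in $(x,r)$, so $\Phi_{\mathcal P}$ is convex. It is also even, nonnegative and increasing in $\mathcal P$, and $\Phi_{\mathcal P}(0)=\beta^2$. Write $Z_{\mathcal P}$ and $\pi_{\mathcal P}$ for its evidence and posterior.

For $\theta\in[0,1]$, let $\mathbb P_\theta$ be the law under which $\mathcal P$ is a Poisson process with intensity $\theta N\gamma_d$.

**Lemma 7.** *Under $\mathbb P_\theta$, the potential $\Phi_{\mathcal P}$ is admissible with probability at least $1-e^{-cd}$.*

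*Proof.* Let $n=\lceil100du\rceil$. We claim that the following hold with this probability.

- (a) Every $a\in\mathcal P$ has $|a|\le2\sqrt d$.
- (b) For every unit vector $e$, fewer than $n$ points have $|a\cdot e|>u$.
- (c) Every set of at most $n$ points has $\|\sum aa^\top\|_{\rm op}\le9u^2n$.

Property (a) fails with probability at most $Ne^{-cd}$, and $\log N=o(d)$.

If (b) fails, some signed sum of $n$ points has norm at least $nu$. A Chernoff bound with parameter $(1-u^{-2})/2$ bounds the expected number of such sums by

$$\frac{(2N)^n}{n!}\Pr(\chi_d^2\ge nu^2)\le\frac{(2N)^n}{n!}\,u^de^{-n(u^2-1)/2}\le\Big(\frac{12du}n\Big)^nu^d\le e^{-n}.$$

A Gaussian matrix with $d$ rows and at most $n$ columns has norm above $3u\sqrt n$ with probability at most $e^{-2nu^2}$. The expected number of subsets of size at most $n$ is at most $eN^n\le e^{nu^2+1}$. This gives (c).

Assume (a)–(c). Since $u\beta\ge2\sqrt d$, property (a) gives $\Phi_{\mathcal P}=\beta\rho\le d$ on the unit ball.

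Let $g_s(x)$ be the objective in (5) at $r=\rho(x)+s$, so that $\Phi_{\mathcal P}=\inf_{s\ge0}g_s$. Each $g_s$ has a locally Lipschitz gradient. Only points with $|a\cdot x|>u|x|$ contribute to its Hessian. Dropping a negative semidefinite term, we obtain almost everywhere

$$\nabla^2g_s\preceq\tfrac12I+\frac\lambda d\sum_{|a\cdot x|>u|x|}(\pm a-u\nabla\rho)(\pm a-u\nabla\rho)^\top\preceq\Big(\frac12+\frac{20\lambda u^2n}d\Big)I\preceq\kappa I.$$

So $\Phi_{\mathcal P}-\kappa|x|^2/2$ is an infimum of concave functions, and is concave. A convex function with this property has a $\kappa$-Lipschitz gradient. ∎

### C.2 The Evidence Determines the Intensity

Let $F(\theta)=\mathbb E_\theta\log Z_{\mathcal P}$.

**Lemma 8.**

1. *$F(0)-F(1)\ge A:=c_1d/u^5$ for an absolute constant $c_1\in(0,1)$.*
2. *$-3d\le F'\le0$.*
3. *$\mathrm{Var}_\theta\log Z_{\mathcal P}\le e^{-10L}$.*

*Proof.* **(1)** Put $\psi=\Phi_{\mathcal P}-\beta\rho\ge0$, so that $Z_{\mathcal P}/Z_\emptyset=\int e^{-\psi}\,\mathrm d\pi_\emptyset$. Jensen's inequality gives $Z_\emptyset\ge e^{-d/10}$. Also $\gamma_d(|x|<2\beta)\le(e/100)^{d/2}$. Hence $\pi_\emptyset(|x|<2\beta)\le e^{-d}$.

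Fix $x$ with $|x|\ge2\beta$. Under $\mathbb P_1$, the number of points with $|a\cdot x|\ge(u+2/u)|x|$ is Poisson with mean at least

$$\frac{2N}u\,\varphi(u+3/u)\ge\frac d{21}.$$

So this number is at least $d/42$ with probability at least $1-e^{-d/168}$. On that event, consider the minimiser $r$ in (5).

- If $r\ge(1+u^{-2})|x|$, then $\psi(x)\ge\beta|x|/u^2\ge d/(200u^2)$.
- Otherwise each of these points has $|a\cdot x|-ur\ge|x|/u$, and so $\psi(x)\ge\lambda d/(8400u^2)$.

Since $\lambda\ge c/u^3$, we obtain $\mathbb E_1Z_{\mathcal P}/Z_\emptyset\le3e^{-cd/u^5}$. Jensen's inequality now gives (1), because $d/u^5\to\infty$.

**(2)** Let $D_a=\log Z_{\mathcal P\cup\{a\}}-\log Z_{\mathcal P}\le0$. The perturbation formula and the Poincaré inequality for Poisson processes (Last and Penrose, 2017, Ch. 18–19) state that

$$F'(\theta)=N\int\mathbb E_\theta D_a\,\gamma_d(\mathrm da),\qquad\mathrm{Var}_\theta\log Z_{\mathcal P}\le\theta N\int\mathbb E_\theta D_a^2\,\gamma_d(\mathrm da).$$

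Adding $a$ leaves the potential unchanged wherever $|a\cdot x|\le u\rho(x)$. Hence

$$|D_a|\le-\log(1-w_a),\qquad w_a:=\pi_{\mathcal P}\big(|a\cdot x|>u\rho(x)\big).$$

For a unit vector $e$, the density of $e\cdot x$ under $\pi_{\mathcal P}$ is $\varphi$ times an even log-concave function, by Prékopa's theorem. Therefore

$$\pi_{\mathcal P}(|e\cdot x|>s)\le\gamma_1(|t|>s)\qquad(s\ge0).\tag{6}$$

Recall that $u\rho\ge2\sqrt d$. If $|a|\le2\sqrt d$, then (6) gives $w_a\le1/2$, and so $|D_a|\le2w_a$. Otherwise (6) gives $1-w_a\ge1/|a|$, and so $|D_a|\le|a|$. These large $a$ contribute at most $e^{-cd}$ to each of the two integrals, even after multiplication by $N$.

Finally, $\rho\ge|x|$ gives $N\int w_a\,\gamma_d(\mathrm da)\le2N\varphi(u)/u=d$. This proves (2).

**(3)** Take independent $x,x'\sim\pi_{\mathcal P}$, with directions $e,e'$, and an independent $a\sim\gamma_d$. Then $\int w_a^2\,\gamma_d(\mathrm da)$ is the probability that both $|a\cdot x|>u\rho(x)$ and $|a\cdot x'|>u\rho(x')$. There are three cases.

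- If $|x|<\beta/2$, then $\rho(x)\ge2|x|$. The probability over $a$ is at most $2e^{-2u^2}$.
- If $|e\cdot e'|\le1/2$, both events force $|a\cdot(e\pm e')|>2u$ for one of the signs. These variables have variance at most $3$, so the probability over $a$ is at most $4e^{-2u^2/3}$.
- Otherwise $|x\cdot e'|>\beta/4$. By (6), this has probability at most $2e^{-\beta^2/32}$.

So the variance is at most

$$CNe^{-2u^2/3}+e^{-cd}\le Cdu\,e^{-u^2/6}\le e^{-10L}.\qquad∎$$

Put $\theta_0=A/(6d)\ge c/u^5$. By Lem. 8, $F(\theta_0)-F(1)\ge A/2$.

### C.3 A Query Reveals Little

By the **mass** of a set we mean its $N\gamma_d$-measure. Put

$$m=\frac{2d}{\sqrt{\lambda\theta_0}}+\frac{80L}{\theta_0}\le\frac{Cu^7d}{\min\{\sqrt\kappa,d\}}.$$

**Lemma 9.** *There is a simulator of the oracle, not depending on $\theta$, with the following properties.*

1. *At each query it inspects $\mathcal P$ on one new set of mass at most $2m$. This set is determined by the past and the query, and is disjoint from the earlier sets.*
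2. *For $\theta\in[\theta_0,1]$, each answer is correct with conditional probability at least $1-e^{-10L}$.*

*Proof.* Let $E$ be the union of the sets inspected so far. By induction, given the past, $\mathcal P\setminus E$ is a Poisson process with intensity $\theta N\gamma_d$ outside $E$.

For a query $x$, put

$$\xi(a)=\frac{|a\cdot x|}{\rho(x)},\qquad B(\ell)=\{a\notin E:\xi(a)>\ell\}.$$

If $x=0$, then $B(\ell)$ is empty for $\ell\ge u$. Otherwise, under $\gamma_d$, the variable $\xi$ is the absolute value of a centred normal with standard deviation $\sigma\le1$. Since $t\varphi(t)$ decreases for $t\ge1$, its density at $\ell\ge u$ satisfies $2\varphi(\ell/\sigma)/\sigma\le2\varphi(u)$. So the mass of $B(\ell)$ is a $du$-Lipschitz function of $\ell\ge u$.

If $B(u)$ has mass at most $2m$, the simulator inspects $B(u)$. Otherwise it chooses $\ell_1>\ell_2>u$ such that $B(\ell_1)$ and $B(\ell_2)$ have masses $m$ and $2m$, and it inspects $B(\ell_2)$. It then answers as if the potential were $\Phi_{\mathcal R}$, where $\mathcal R$ is the set of all points found so far. We show that $\Phi_{\mathcal R}=\Phi_{\mathcal P}$ near $x$ with the stated probability.

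In the first case, almost surely each of the finitely many unseen points has $\xi(a)<u$. These points contribute nothing to (5) in a neighbourhood of $x$.

In the second case, $\ell_1-\ell_2\ge m/(du)$. With probability at least $1-e^{-\theta_0m/8}\ge1-e^{-10L}$, the set $B(\ell_1)$ contains at least $\theta_0m/2$ points. Assume so, and let $r_2=\ell_2\rho(x)/u$. Each of these points has $|a\cdot x|-ur_2\ge\beta m/(du)$. At $r_2$, the derivative in $r$ of the objective for $\mathcal R$ is therefore

$$\beta-\frac{\lambda u}d\sum_{a\in\mathcal R}\big(|a\cdot x|-ur_2\big)_+\le\beta\Big(1-\frac{\lambda\theta_0m^2}{2d^2}\Big)<0.$$

So the minimiser for $\mathcal R$ exceeds $r_2$. Almost surely every unseen point has $|a\cdot x|<ur_2$, and thus contributes nothing at this minimiser. Hence $\Phi_{\mathcal P}(x)=\Phi_{\mathcal R}(x)$. Both strict inequalities persist in a neighbourhood of $x$, and so does the equality. ∎

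**Proposition 10.** *Let $e^{-L}\le\Delta\le L$. There are $\theta<\theta'$ in $[\theta_0,1]$ with $F(\theta)-F(\theta')=\Delta$ and the following property. For any algorithm that makes at most*

$$T_\Delta=\frac{c\,d\min\{\sqrt\kappa,d\}}{\Delta^2L^{11}}$$

*queries to $\Phi_{\mathcal P}$, the laws of its output under $\mathbb P_\theta$ and $\mathbb P_{\theta'}$ are within $1/100$ in TV.*

*Proof.* The function $F$ is continuous and falls by at least $A/2$ on $[\theta_0,1]$. So this interval contains at least $A/(4\Delta)$ consecutive subintervals, on each of which $F$ falls by exactly $\Delta$. Let $[\theta,\theta']$ be the shortest. Then $\theta'-\theta\le4\Delta/A$.

Run the algorithm against the simulator. On a set of mass at most $2m$, the Kullback–Leibler divergence between the two Poisson processes is at most

$$2m\Big(\theta\log\frac\theta{\theta'}-\theta+\theta'\Big)\le\frac{2m(\theta'-\theta)^2}{\theta_0}\le\frac{Cu^{22}\Delta^2}{d\min\{\sqrt\kappa,d\}}.$$

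Take $c$ small. By the chain rule and Pinsker's inequality, the two simulated outputs are within $1/200$ in TV. Since $T_\Delta\le e^{4L}$, the simulation errs with probability at most $e^{-6L}$ under either law. ∎

### C.4 The Reductions

Call $\mathcal P\sim\mathbb P_\theta$ **typical** if $\Phi_{\mathcal P}$ is admissible and $|\log Z_{\mathcal P}-F(\theta)|\le e^{-2L}$. By Lem. 7, Lem. 8 and Chebyshev's inequality, this fails with probability at most $2e^{-6L}=o(1/K)$. Below, $G$ denotes the cost of the algorithm under consideration.

*Proof of Thm. 2, part 1.* Take $\Delta=\log(100K)$ in Prop. 10. Give the $K$ branches independent potentials of the form (5). Under the null hypothesis, all have parameter $\theta'$. Under alternative $j$, branch $j$ has parameter $\theta$ instead.

Under alternative $j$, if all branches are typical, branch $j$ has posterior probability at least $0.98$. The algorithm therefore outputs branch $j$ with probability at least $0.87$.

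Let $H_j$ be the event that the algorithm outputs branch $j$ or asks for more than $10G/K$ queries to it. Under the null hypothesis, Markov's inequality shows that the average of $\Pr(H_j)$ over $j$ is at most

$$\frac1K+\frac1{10}+o(1)\le0.61.$$

Fix $j$ with $\Pr(H_j)\le0.61$. The event $H_j$ can be decided with at most $10G/K$ queries to branch $j$, by generating the other branches internally. Its probabilities under the two hypotheses differ by more than $1/100$. Hence $10G/K>T_\Delta$, which gives the claim because $\Delta\le L$.

*Part 2.* Take $\Delta=4$ and $\Phi_d=\Phi_{\mathcal P}$, so that $Z_0=e^{-\beta^2}$. Choose the prior on $\{0,d\}$ to satisfy

$$p_0Z_0=p_d\exp\frac{F(\theta)+F(\theta')}2.$$

For typical $\mathcal P$, the posterior probability of branch $d$ is $e^2/(1+e^2)+o(1)$ under $\theta$. Under $\theta'$ it is $1/(1+e^2)+o(1)$. Starting in branch $0$ is thus $10$-warm in both cases, and this start carries no information about $\mathcal P$.

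Stop the algorithm after $20G$ queries. By Markov's inequality, it still outputs branch $d$ with probability at least $0.7$ under $\theta$ and at most $0.3$ under $\theta'$. Hence $20G>T_4$.

*Part 3.* Take $\Delta=3\varepsilon$, and stop the estimator after $20G$ queries. Compare the logarithm of its output with $(F(\theta)+F(\theta'))/2$. Since $e^{-2L}<\varepsilon/2$, this test is correct with probability at least $3/4-1/20-o(1)$ under either hypothesis. Hence $20G>T_{3\varepsilon}$. ∎
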